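\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\hkappa}{\widehat{\kappa}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
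\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Optimal rates of drift estimation for the subcritical\\[1mm]
Heston model observed with non-anticipating errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The log-price of a subcritical Heston model with known diffusion parameters is recorded on $[0,T]$ with an error that has a bounded exponential moment and may depend on the past in an arbitrary, unknown way. For every fixed error level, we prove that the minimax rate for each of the four drift parameters is $T^{-1/16}$, and that the rate for the $k$-th long-run cumulant is $T^{-1/2^k}$, $k=1,2,3,4$. The parameter set is compact, and for the lower bounds it has an interior point satisfying the strict Feller condition. For uniformly bounded errors the same rates hold up to a factor $(\log T)^3$.
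\end{abstract}

\section{Introduction}

In a stochastic volatility model, a continuous record of the price reveals the volatility, and drift estimation can proceed as if both coordinates were observed. This note determines what remains possible when the record is slightly inaccurate. We work with the model of Heston \cite{Hes},
\begin{equation}\label{SDE}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\,\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
 \end{cases}\qquad t\geq0,
\end{equation}
driven by a planar standard Wiener process $(W,B)$. The constants $\sigma_1,\sigma_2>0$, $\varrho\in(-1,1)$ and the initial value $(y_0,x_0)\in(0,\infty)\times\RR$ are known. The unknown parameter is $\theta=(a,b,\alpha,\beta)$, where $a>0$ and $b>0$ (the subcritical case).

For exact observations the problem is well understood. Barczy, Nyul and Pap \cite[Theorems 4.1 and 4.2]{BNP} showed that the least squares estimator of $\theta$ based on $(X_t)_{t\in[0,T]}$ is strongly consistent and asymptotically normal at rate $T^{-1/2}$. A weighted version was studied by du Roy de Chaumaray \cite{Roy}. Under the strict Feller condition $a>\sigma_1^2/2$, Barczy and Pap \cite{BP} obtained the same rate for the maximum likelihood estimator, and Benke and Pap \cite{BenPap} proved local asymptotic normality. These estimators are functions of $X$ alone because $Y$ can be read off the quadratic variation of $X$, see \cite[Remark 2.5]{BP} and \cite[Remark 3.2]{BNP}. A uniformly small perturbation can change the quadratic variation completely. We ask how far the results of \cite{BNP} can be extended to perturbed records, by any estimator.

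We observe $\tX=X+\xi$, where the error $\xi$ has size $\vare$ and does not anticipate the future of $(W,B)$. Nothing else is assumed, so rounding, stale quotes and arbitrary non-anticipating choices between bid and ask are covered. Size is measured by the condition $\EE\ee^{|\xi_t|/\vare}\leq3$. Let $\kappa_k$ be the $k$-th cumulant of $X$ per unit time in the long run. Fix $\vare>0$ and a compact parameter set whose interior meets $\{a>\sigma_1^2/2\}$. We prove that the minimax risks have the following exact orders as $T\to\infty$:
\[
 \begin{array}{c|c|c|c|c}
  \kappa_1&\kappa_2&\kappa_3&\kappa_4&\text{each of } a,\,b,\,\alpha,\,\beta\\ \hline
  \rule{0pt}{13pt}T^{-1/2}&T^{-1/4}&T^{-1/8}&T^{-1/16}&T^{-1/16}
 \end{array}
\]
If the errors satisfy $|\xi_t|\leq\vare$, the upper bounds persist and our lower bounds lose a factor $(\log T)^3$. So strong consistency can be retained, even with a polynomial rate, but the rate $T^{-1/2}$ is lost at every positive error level.

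Three lines of earlier work are close to this question. Diehl, Friz and Mai \cite{DFM} showed that likelihood estimators of a multidimensional drift can be discontinuous in the uniform norm, and restored continuity in a rough path metric. Their results concern particular estimators at a fixed horizon. Work on noisy diffusions usually specifies the error mechanism, for instance independent errors \cite{NakUch}, or errors whose law depends on the current price \cite{LiMyk}. Arbitrary errors appear in R\'enyi's stochastic geyser problem: by B\'artfai \cite{Bar} and Erd\H{o}s and R\'enyi \cite{ErdRen}, a step distribution with exponential moments is determined by its random walk observed with errors $o(\log T)$. That argument uses averages over windows of length of order $\log T$. A bounded error moves such an average by order $1/\log T$, so no polynomial rate results. We know of no earlier polynomial upper bound for $\kappa_3$, $\kappa_4$ or $\theta$ in our setting, nor of corresponding lower bounds.

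Section \ref{Prel} contains the definitions and some properties of \eqref{SDE}. In Section \ref{Upper} we prove the upper bounds, for all $a>0$. We compare the conditional moments of the error under two hypotheses. The drift of the discrepancy of order $j$ is controlled by the fluctuations of the lower order ones. A process that stays bounded and has drift of size $r$ can only have fluctuations of size $\sqrt r$, so each order costs one square root. In Section \ref{Lower} we construct errors showing that each of these square roots is unavoidable. Section \ref{Rates} combines the two bounds.

We borrow several tools. Tests between convex hulls and their conversion into estimators go back to Kraft \cite{Kra}, Le Cam \cite{LeC}, Birg\'e \cite{Bir}, and Donoho and Liu \cite{DonLiu}. Step 4 in Section \ref{Lower} uses a formula of the type due to Bismut \cite{Bis}. Step 5 adapts the construction of intertwined processes of Diaconis and Fill \cite{DiaFil}, see also Rogers and Pitman \cite{RogPit}.

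\section{Preliminaries}\label{Prel}

Throughout, $\Theta\subset(0,\infty)^2\times\RR^2$ is compact. Positive constants $c,C,C_p$ may change from line to line. They may depend on $\Theta$, $\vare$ and the known quantities in \eqref{SDE}, but not on $\theta$, $T$ or the error process. Bounds involving $p$ are asserted for every $p\in[1,\infty)$, and $\|\cdot\|_p$ is the $L^p$-norm. For a signed measure $\mu$ we write $\|\mu\|$ for the total mass of $|\mu|$. The \emph{overlap} of two probability measures is $\|P\wedge P^*\|$. If $V$ is a formal power series in $u$, then $V_j$ is its coefficient of $u^j$. We put
\[
 \sigma_0:=\sigma_1\sigma_2\sqrt{1-\varrho^2},\qquad r_j:=T^{-1/2^j},\quad j\geq0,
\]
so that $r_{j+1}^2=r_j$.

\begin{Def}
An error process is a c\`adl\`ag process $\xi$ adapted to a filtration $(\cG_t)$ with respect to which $(W,B)$ is a standard Wiener process. The filtered probability space is arbitrary. For $\vare>0$, let $\cE(\vare)$ be the class of error processes with $\sup_t\EE\ee^{|\xi_t|/\vare}\leq3$, and let $\cB(\vare)\subset\cE(\vare)$ consist of those with $\sup_t|\xi_t|\leq\vare$. For $f:\Theta\to\RR$ and either class $\mathcal C$, put
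\[
 \operatorname{Risk}_T(f,\mathcal C):=\inf_{\widehat f}\ \sup_{\theta\in\Theta}\ \sup_{\xi\in\mathcal C}\ \EE_\theta|\widehat f-f(\theta)|,
\]
where $\widehat f$ runs over the measurable functions of $(\tX_t)_{t\in[0,T]}$, $\tX:=X+\xi$.
\end{Def}

We need some routine moment bounds.

\begin{Lem}\label{moments}
The following bounds hold uniformly in $\theta\in\Theta$ and $n\geq0$.
\begin{enumerate}
\item[{\rm(i)}] If the process starts from $(y,x)$ and $h\leq1$, then $\|\sup_{t\leq1}Y_t\|_p\leq C_p(1+y)$ and $\|\sup_{t\leq h}|X_t-x|\|_p\leq C_p(1+y)\sqrt h$. For each $u\in\RR$ there is $C_u$ such that $\EE\ee^{u(X_h-x)}\leq\ee^{C_uh(1+y)}$ whenever $C_uh\leq1$.
\item[{\rm(ii)}] $\sup_t\EE\ee^{cY_t}\leq C$ and $\|\sup_{t\in[n,n+1]}Y_t\|_p\leq C_p$.
\item[{\rm(iii)}] If $\Theta\subset\{a>\sigma_1^2/2\}$, then $\|\int_n^{n+1}Y_t^{-1}\,\dd t\|_p\leq C_p$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
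The $L^p$-bounds in (i) follow from the Burkholder--Davis--Gundy and Gronwall inequalities. For large $C_u$ and $C_uh\leq1$, It\^o's formula shows that $\exp\{uX_t+C_u(h-t)(1+Y_t)\}$ is a supermartingale on $[0,h]$. For small $c$, the drift of $\ee^{cY}$ is at most $C-\ee^{cY}$, which together with (i) gives (ii).

In case (iii), $Y$ stays positive. Choose $q>0$ so small that $c_q:=q(a-(q+1)\sigma_1^2/2)>0$ on $\Theta$. The drift of $Y^{-q}$ is $(qb-c_q/Y)Y^{-q}\leq C-Y^{-q}$, so $\sup_t\EE Y_t^{-q}\leq C$. Also, $Y_t^{-q}\exp\int_n^t(c_q/Y_v-qb)\,\dd v$, $t\geq n$, is a supermartingale. By the Cauchy--Schwarz inequality,
\[
 \EE\exp\Bigl\{\frac{c_q}2\int_n^{n+1}\frac{\dd t}{Y_t}\Bigr\}\leq\bigl(\ee^{qb}\,\EE Y_n^{-q}\,\EE Y_{n+1}^q\bigr)^{1/2}\leq C.
\]
\proofend

Let $\psi_\theta(u)$ be the analytic solution near $u=0$, with $\psi_\theta(0)=0$, of
\begin{equation}\label{Ric}
 \tfrac12\sigma_1^2\psi^2+\varrho\sigma_1\sigma_2u\psi+\tfrac12\sigma_2^2u^2-b\psi-\beta u=0.
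\end{equation}
The long-run cumulants are defined by
\[
 \Lambda_\theta(u):=\alpha u+a\psi_\theta(u)=\sum_{k\geq1}\kappa_k(\theta)\frac{u^k}{k!}.
\]
This is the familiar limiting cumulant generating function of the model, see Forde and Jacquier \cite{ForJac}. We use only the following facts.

\begin{Pro}\label{cumulants}
Every coefficient of the series $\exp\{uX_t+\psi_\theta(u)Y_t-t\Lambda_\theta(u)\}$ is a $(\cG_t)$-martingale. With $\gamma:=(\varrho\sigma_1\sigma_2b-\sigma_1^2\beta)/b^2$,
\begin{equation}\label{kappas}
 \kappa_1=\alpha-\frac{a\beta}b,\quad
 \kappa_2=\frac{a(\gamma^2b^2+\sigma_0^2)}{\sigma_1^2b},\quad
 \kappa_3=3\gamma\kappa_2,\quad
 \kappa_4=\Bigl(15\gamma^2+\frac{3\sigma_0^2}{b^2}\Bigr)\kappa_2.
\end{equation}
The map $\theta\mapsto(\kappa_1,\ldots,\kappa_4)$ is a diffeomorphism from $(0,\infty)^2\times\RR^2$ onto $\{\kappa_2>0,\ 3\kappa_2\kappa_4>5\kappa_3^2\}$.
\end{Pro}

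\noindent{\bf Proof.}
The coefficients are polynomials in $(t,Y_t,X_t)$, and their drifts vanish by \eqref{Ric}. By Lemma \ref{moments} they are martingales. Solving \eqref{Ric} gives
\[
 \sigma_1^2\psi_\theta(u)=b-\varrho\sigma_1\sigma_2u-b\sqrt{1-2\gamma u-\sigma_0^2u^2/b^2}.
\]
Hence $\Lambda_\theta''(u)=\kappa_2(1-2\gamma u-\sigma_0^2u^2/b^2)^{-3/2}$ with $\kappa_2$ as stated, and \eqref{kappas} follows. From \eqref{kappas} one recovers $\gamma,b,a,\beta,\alpha$, in this order, as smooth functions of the cumulants.
\proofend

\begin{Thm}{\bf (Kraft \cite{Kra}, Le Cam \cite[Chapter 16]{LeC})}\label{Kraft}
Let $\mathcal P$ and $\mathcal P^*$ be non-empty sets of probability measures on a countable set. There is a function $\phi$ with values in $[0,1]$ such that
\[
 \sup_{P\in\mathcal P}\int\phi\,\dd P+\sup_{P^*\in\mathcal P^*}\int(1-\phi)\,\dd P^*
 =\sup\bigl\{\|P\wedge P^*\|:P\in\operatorname{conv}\mathcal P,\ P^*\in\operatorname{conv}\mathcal P^*\bigr\}.
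\]
\end{Thm}

Replacing $\phi$ by the indicator of $\{\phi>1/2\}$ gives a non-randomized test and at most doubles the error probabilities.

\section{Existence of estimators with polynomial rates}\label{Upper}

The estimators of this section use only the rounded observations $S_n:=\lfloor\tX_n\rfloor$ at integer times. In particular, the sample space is countable.

\begin{Thm}\label{Thm_upper}
Let $\Theta\subset(0,\infty)^2\times\RR^2$ be compact, $\vare>0$ and $k\in\{1,2,3,4\}$. For each $T\in\NN$ there is a function $\hkappa_{k,T}$ of $(S_0,\ldots,S_T)$, with values in $\kappa_k(\Theta)$, such that
\[
 \|\hkappa_{k,T}-\kappa_k(\theta)\|_p\leq C_p\,T^{-1/2^k}\qquad\text{for all } \theta\in\Theta,\ \xi\in\cE(\vare),\ p\in[1,\infty).
\]
\end{Thm}

\noindent{\bf Proof.}
We use induction on $k$, and may assume $T\geq2$. Put $m:=\lfloor T/2\rfloor$, $\cS_n:=\sigma(S_0,\ldots,S_n)$ and $\widehat\Lambda:=\sum_{1\leq j<k}\hkappa_{j,m}u^j/j!$. All series are taken modulo $u^{k+1}$.

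Let $z\in\RR$ and $d>0$. Let $P$ be a finite mixture of laws of $(S_0,\ldots,S_T)$ arising from pairs $(\theta,\xi)$ with $\kappa_k(\theta)\leq z$. Let $P^*$ be such a mixture with $\kappa_k(\theta)\geq z+d$. Steps 1--3 prove that
\begin{equation}\label{overlap}
 \chi:=\|P\wedge P^*\|\leq C_p(r_k/d)^p.
\end{equation}

\emph{Step 1: conditional moments.}
Realize $P$ by drawing the component of the mixture at time $0$, so that $\theta$ is $\cG_0$-measurable. For $n\geq m$ define
\begin{gather*}
 V(n):=\exp\{u(X_n-S_n)+\psi_\theta(u)Y_n\},\qquad \Phi(n):=\EE(V(n)\,|\,\cS_n),\\
 \Xi(n):=\frac{\Phi(n+1)}{\Phi(n)}\exp\{u(S_{n+1}-S_n)-\widehat\Lambda\}.
\end{gather*}
These series have constant term $1$, so the coefficients of $1/\Phi(n)$ are polynomials in those of $\Phi(n)$. By Lemma \ref{moments} and the definition of $\cE(\vare)$, the coefficients of $V(n)$, $\Phi(n)^{\pm1}$ and $\Xi(n)$ are bounded in every $L^p$, uniformly in $n$. Since $\cS_n\subset\cG_n$, Proposition \ref{cumulants} gives
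\[
 \EE_P(\Xi(n)\,|\,\cS_n)=1+\Phi(n)^{-1}\EE\bigl((\ee^{\Lambda_\theta-\widehat\Lambda}-1)V(n)\,\big|\,\cS_n\bigr).
\]
This is where non-anticipation is used. By the induction hypothesis, in every $L^p(P)$,
\begin{equation}\label{condP}
 \EE_P(\Xi_j(n)\,|\,\cS_n)=
 \begin{cases}
  O(r_j),&1\leq j<k,\\
  \EE(\kappa_k(\theta)\,|\,\cS_n)/k!+O(r_{k-1}),&j=k.
 \end{cases}
\end{equation}
Define $\Phi^*$ and $\Xi^*$ in the same way from $P^*$. All of $\Phi,\Xi,\Phi^*,\Xi^*$ are functions on the same sample space.

\emph{Step 2: a common measure.}
Assume $\chi>0$ and put $Q:=(P\wedge P^*)/\chi$. Write $x\lesssim y$ if for every $\iota>0$ we have $x\leq C_\iota\chi^{-\iota}y$. For a sequence $U(n)$, put
\[
 \operatorname{Av}U:=\frac1{T-m}\sum_{n=m}^{T-1}\EE_QU(n),\qquad [U]_p:=(\operatorname{Av}|U|^p)^{1/p}.
\]
For $p'\geq p$ we have $\|\cdot\|_{L^p(Q)}\leq\chi^{-1/p'}\|\cdot\|_{L^{p'}(P)}$, and likewise for $P^*$. So the coefficients of $\Xi(n)$, $\Xi^*(n)$ and
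\[
 G(n):=\Phi^*(n)/\Phi(n)
\]
have $L^p(Q)$-norms $\lesssim1$, uniformly in $n$.

Let $H(n)^2$ be the Kullback--Leibler divergence of the conditional law of $S_{n+1}$ given $\cS_n$ under $Q$ from that under $P$. Since $Q\leq P/\chi$, the chain rule gives $\sum_n\EE_QH(n)^2\leq\log(1/\chi)$. Thus $[H]_2\lesssim r_1$. The divergence dominates the squared Hellinger distance, so by the Cauchy--Schwarz inequality
\[
 \bigl|\EE_Q(\Xi_j\,|\,\cS_n)-\EE_P(\Xi_j\,|\,\cS_n)\bigr|
 \leq H(n)\bigl(2\EE_Q(\Xi_j^2\,|\,\cS_n)+2\EE_P(\Xi_j^2\,|\,\cS_n)\bigr)^{1/2}.
\]
By H\"older's inequality, the $[\,\cdot\,]_{3/2}$-norm of the left side is $\lesssim r_1$. The same argument applies to $\Xi^*$ and $P^*$. Put $\Gamma(n):=\EE_Q(\Xi^*(n)-\Xi(n)\,|\,\cS_n)$. Then \eqref{condP} and the separation of the hypotheses yield
\begin{equation}\label{Gamma}
 [\Gamma_j]_{3/2}\lesssim r_j\quad(1\leq j<k),\qquad d/k!-\operatorname{Av}\Gamma_k\lesssim r_k.
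\end{equation}

\emph{Step 3: successive square roots.}
By definition, $G(n+1)\Xi(n)=G(n)\Xi^*(n)$. With $\Delta G(n):=G(n+1)-G(n)$ this reads $\Delta G\cdot\Xi=G\cdot(\Xi^*-\Xi)$. Since $G_0=\Xi_0=\Xi^*_0=1$, we obtain
\begin{equation}\label{drift}
 \EE_Q(\Delta G_j\,|\,\cS_n)=\Gamma_j+\sum_{1\leq i<j}\Bigl(G_{j-i}\Gamma_i-\EE_Q(\Xi_{j-i}\,\Delta G_i\,|\,\cS_n)\Bigr).
\end{equation}
We claim that $[\Delta G_j]_2\lesssim r_{j+1}$ for $1\leq j<k$. Suppose this holds for all smaller indices. By \eqref{Gamma} and H\"older's inequality, the right side of \eqref{drift} has $[\,\cdot\,]_{4/3}$-norm $\lesssim r_j$. Averaging the identity $(\Delta G_j)^2=\Delta(G_j^2)-2G_j\Delta G_j$ gives
\[
 [\Delta G_j]_2^2\leq\frac{\EE_QG_j(T)^2}{T-m}+2[G_j]_4\,\bigl[\EE_Q(\Delta G_j\,|\,\cS_n)\bigr]_{4/3}\lesssim r_j,
\]
which proves the claim.

Now average \eqref{drift} with $j=k$. The left side telescopes, so its absolute value is $\lesssim1/T$. The sum over $i$ contributes $\lesssim r_k$ in absolute value. Hence $|\operatorname{Av}\Gamma_k|\lesssim r_k$, and \eqref{Gamma} gives $d\lesssim r_k$. Taking $\iota=1/p$ proves \eqref{overlap}.

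\emph{Step 4: from tests to an estimator.}
Put $d_i:=2^ir_k$ for $i\geq0$. By \eqref{overlap} and Theorem \ref{Kraft}, for each $l\in\ZZ$ there is a test $\phi_{i,l}$ between $\{\kappa_k\leq ld_i\}$ and $\{\kappa_k\geq(l+1)d_i\}$ whose error probabilities are at most $C_p2^{-ip}$ for all $p$. If one hypothesis is empty, the test rejects that one.

For $z\in\kappa_k(\Theta)$, let $J(z)$ be the largest $i$ with $d_i\leq\operatorname{diam}\kappa_k(\Theta)$ such that some $\phi_{i,l}$ with $|z-ld_i|\leq4d_i$ rejects a hypothesis containing $z$. Put $J(z):=0$ if there is no such $i$. Let $\hkappa_{k,T}$ minimize $J$.

If $2d_i\leq|z-z'|<4d_i$, then one of these tests separates $z$ from $z'$, so $\max(J(z),J(z'))\geq i$. For the true value $z=\kappa_k(\theta)$ it follows that $|\hkappa_{k,T}-z|\leq4\cdot2^{J(z)}r_k$. Finally, $\PP(J(z)=i)\leq9C_p2^{-ip}$ for $i\geq1$ and all $p$, so $2^{J(z)}$ is bounded in every $L^p$.
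\proofend

\begin{Cor}\label{Cor_upper}
Under the assumptions of Theorem \ref{Thm_upper} there are estimators $\widehat\theta_T$, $T\geq1$, with $\|\,|\widehat\theta_T-\theta|\,\|_p\leq C_pT^{-1/16}$ for all $\theta\in\Theta$ and $\xi\in\cE(\vare)$. For every $q<1/16$, $T^q(\widehat\theta_T-\theta)\to0$ almost surely.
\end{Cor}

\noindent{\bf Proof.}
Choose a point of $\Theta$ whose first four cumulants are nearest to $(\hkappa_{k,\lfloor T\rfloor})_{k\leq4}$. The inverse of the map in Proposition \ref{cumulants} is Lipschitz on the image of $\Theta$, which gives the moment bound. The second assertion follows from the Borel--Cantelli lemma with $p$ large.
\proofend

\section{Construction of least favourable errors}\label{Lower}

We first show that a noise of size $r$ can be confined to a bounded interval by a drift of typical size $r^2$.

\begin{Lem}\label{confine}
Let $K\geq2$ and $0<r\leq K^{-2}$, and let $\nu\leq T$ be an integer-valued stopping time. Let $(z_n)$ be adapted, with $z_0=0$. Suppose that for $n<\nu$ we have $1-z_n^2\geq1/K$ and
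\[
 z_{n+1}=z_n-r^2z_n\omega_n^2+r\zeta_n,\qquad\omega_n:=(1-z_n^2)^{-1},
\]
where $\zeta_n\mathbf 1_{\{n<\nu\}}$ has conditional mean zero at time $n$. If $\EE\sum_{n<\nu}|\zeta_n|^p\leq C_pT$ for all $p$, then
\[
 \EE\sum_{n<\nu}\omega_n^p\leq C_p'T,\qquad\PP(1-z_\nu^2<1/K)\leq C_p'TK^{-p}
\]
for all $p$, where $C_p'$ depends only on $p$ and the family $(C_q)_{q\geq1}$.
\end{Lem}

\noindent{\bf Proof.}
Let $U\geq0$ be the even convex $C^2$ function that equals $(1-z^2)^{-p}-1$ where $1-z^2\geq1/(2K)$, and has constant second derivative elsewhere. Put $\bar\zeta_n:=1+|\zeta_n|$. For $n<\nu$ we have $|z_{n+1}-z_n|\leq r\bar\zeta_n$. If $|z_{n+1}-z_n|\leq1/(6K)$, then $U''\leq C\omega_n^{p+2}$ between the two points. Otherwise $K\leq6\bar\zeta_n$, and $U''\leq CK^{p+2}\leq C\bar\zeta_n^{p+2}$ everywhere. Moreover,
\[
 U'(z_n)z_n\omega_n^2=2p(\omega_n^{p+3}-\omega_n^{p+2}).
\]
Taylor's formula and Young's inequality now give
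\[
 U(z_{n+1})-U(z_n)\leq rU'(z_n)\zeta_n+r^2\bigl(C\bar\zeta_n^{2p+6}-\omega_n^{p+3}\bigr),
\]
with $C$ depending only on $p$. Summing over $n<\nu$ yields $\EE U(z_\nu)+r^2\EE\sum_{n<\nu}\omega_n^{p+3}\leq C_p'r^2T$. Both assertions follow, since $U(z)\geq K^p-1$ when $1-z^2<1/K$.
\proofend

\begin{Thm}\label{Thm_lower}
Let $\Theta\subset(\sigma_1^2/2,\infty)\times(0,\infty)\times\RR^2$ be compact, $\vare>0$ and $k\in\{1,2,3,4\}$. There is $c>0$ such that the following holds for all large $T$. Let $\theta,\theta^*\in\Theta$ satisfy $\kappa_j(\theta)=\kappa_j(\theta^*)$ for $1\leq j<k$.
\begin{enumerate}
\item[{\rm(i)}] If $|\theta-\theta^*|\leq cT^{-1/2^k}$, then there are $\xi,\xi^*\in\cE(\vare)$ such that the laws of $(\tX_t)_{t\in[0,T]}$ under $(\theta,\xi)$ and $(\theta^*,\xi^*)$ have overlap at least $1/2$.
\item[{\rm(ii)}] If $|\theta-\theta^*|\leq cT^{-1/2^k}(\log T)^{-3}$, then the same holds with $\xi,\xi^*\in\cB(\vare)$.
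\end{enumerate}
\end{Thm}

The error mechanism under $\theta^*$ will display a path that looks like a $\theta$-path. We first prescribe the conditional law of the true state given the displayed path (Steps 1--4). Then we build a mechanism that realizes it (Steps 5 and 6).

\medskip
\noindent{\bf Proof.}
Replace $(Y,X)$ by $\bigl(Y/\sigma_1^2,\,(X-\varrho\sigma_2Y/\sigma_1)/\sigma_0\bigr)$. This transforms $\theta$ by a fixed invertible linear map and divides $\kappa_j$ by $\sigma_0^j$. So we may assume that
\[
 \dd Y=(a-bY)\,\dd t+Z\,\dd W,\qquad\dd X=(\alpha-\beta Y)\,\dd t+Z\,\dd B,\qquad Z:=\sqrt Y,\quad a>\tfrac12.
\]
The quantity observed with error is now $\sigma_0X+\varrho\sigma_1\sigma_2Y$, which we call the \emph{price}. A star refers to the parameter $\theta^*$. We may assume $T\in\NN$ and, by symmetry, $a^*\geq a$. For $s\in(0,1]$, to be chosen in Step 6, put
\[
 N:=k-1,\qquad\eta:=s^3/40,\qquad\delta:=\eta r_k,\qquad K:=T^{1/64},\qquad h:=1/K,
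\]
and suppose that $|\theta-\theta^*|\leq\delta$. Note that $r_jK^2\leq T^{-1/32}$ for $j\leq4$. In Steps 1--5, the constants, the $o(1)$ terms and the meaning of ``large $T$'' do not depend on $s$.

\emph{Step 1: a linear equation.}
Let $(Y,X)$ have parameter $\theta$, and let $(\cF_t)$ be the augmented filtration of $(W,B)$. Put
\[
 \ell_Y:=(a^*-a)-(b^*-b)Y,\qquad\ell_X:=(\alpha^*-\alpha)-(\beta^*-\beta)Y,
\]
and $R^*(u,w):=\frac12(u^2+w^2)-b^*w-\beta^*u$. For an It\^o process $V$, possibly with values in polynomials or series, define $\cL V$, $\nabla_YV$ and $\nabla_XV$ by
\[
 \dd V=\cL V\,\dd t+\nabla_YV\,\frac{\dd W}Z+\nabla_XV\,\frac{\dd B}Z.
\]
Thus $\dd\langle V,Y\rangle=\nabla_YV\,\dd t$ and $\dd\langle V,X\rangle=\nabla_XV\,\dd t$.

Let $(P_t^*)$ be the transition semigroup under $\theta^*$. For $\operatorname{Re}u=0$ and $\operatorname{Re}w\leq0$, let $f_{u,w}(y,x):=\ee^{ux+wy}$. The affine transform formula \cite[Theorem 2.7]{DFS} states that
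\[
 P_t^*f_{u,w}=\exp\Bigl\{\int_0^t(a^*w_v+\alpha^*u)\,\dd v\Bigr\}f_{u,w_t},\qquad\dot w_t=R^*(u,w_t),\quad w_0=w,\quad\operatorname{Re}w_t\leq0.
\]
Let $F=A+wD$, where $A$ and $D$ are It\^o processes with values in polynomials in $u$, and put
\[
 \cR:=\cL F+u\nabla_XF+w\nabla_YF-(u\ell_X+w\ell_Y)F-R^*(u,w)D.
\]
For fixed $v$, consider the process
\begin{equation}\label{mart}
 \bigl[(A(t)+D(t)\partial_y)P^*_{v-t}f_{u,w}\bigr](Y_t,X_t),\qquad t\leq v.
\end{equation}
By It\^o's formula its drift is $\cR(u,w_{v-t})\,P^*_{v-t}f_{u,w}(Y_t,X_t)$. So \eqref{mart} is a local martingale as long as $\cR=0$. It is then a martingale if the coefficients of $F$ have integrable suprema. Explicitly, $\cR=\cR^{(0)}+w\cR^{(1)}+w^2\cR^{(2)}$, where
\begin{equation}\label{res}
 \begin{aligned}
  \cR^{(0)}&=\cL A+u\nabla_XA-u\ell_XA-(\tfrac12u^2-\beta^*u)D,\\
  \cR^{(1)}&=\cL D+u\nabla_XD+\nabla_YA-\ell_YA-(u\ell_X-b^*)D,\\
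  \cR^{(2)}&=\nabla_YD-(\ell_Y+\tfrac12)D.
 \end{aligned}
\end{equation}

\emph{Step 2: solutions with $N$ free controls.}
Write $\psi:=\psi_\theta$, $\psi^*:=\psi_{\theta^*}$, $\varphi:=\psi^*-\psi$ and $E:=\exp\{-\varphi\,(Y-y_0)\}$, all regarded as series in $u$. Let $q_1,\ldots,q_N$ be adapted processes that are constant on each $[n,n+1)$, and let $q_0:=0$. We define polynomials $G,A$ of degree at most $N$, and $D$ of degree less than $N$, by $G(0)=1$, $D(0)=0$ and
\begin{align}
 \dd G_j&=-q_j\,\dd t+q_{j+1}\frac{\dd B}Z\quad(0\leq j<N),\qquad\dd G_N=-q_N\,\dd t+\dd M,\label{G}\\
 \dd D&\equiv\bigl[(\ell_Y+\varphi Y)GE+(\tfrac12\psi^*+u\ell_X-b^*)D\bigr]\dd t+(\ell_Y+\tfrac12)D\frac{\dd W}Z\pmod{u^N},\label{D}\\
 A&\equiv GE-\psi^*D\pmod{u^{N+1}}.\label{A}
\end{align}
For $N=0$ we read $D=D_{-1}=0$. The local martingale $M$ is determined by requiring
\begin{equation}\label{top}
 \nabla_YA_N=\ell_YA_N+\ell_XD_{N-1},\qquad\nabla_XA_N=\ell_XA_N+\tfrac12D_{N-1}.
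\end{equation}
To see that this is well defined, write $A_N=G_N+U$ with $U:=(G(E-1)-\psi^*D)_N$. Since $E_0=1$, the process $U$ does not involve $G_N$. On each unit interval, \eqref{G} gives $G_0,\ldots,G_{N-1}$ explicitly. Next, \eqref{D} is a linear SDE for $D$. Finally, \eqref{top} gives $\nabla M=\nabla A_N-\nabla U$ for both operators $\nabla$, and so a linear SDE for $G_N$. All coefficients are locally bounded because $Y>0$. Note that $F(0)=1$.

We verify that $\cR=0$. By \eqref{D}, $\cR^{(2)}=0$ and $\nabla_XD=0$. Modulo $u^N$ we have $\nabla_YG\equiv0$, so
\[
 \nabla_YA-\ell_YA\equiv-(\ell_Y+\varphi Y)GE-\tfrac12\psi^*D.
\]
Thus \eqref{D} gives $\cR^{(1)}\equiv0\pmod{u^N}$. By \eqref{top}, the top coefficients $\cR^{(1)}_N$ and $\cR^{(0)}_{N+1}$ vanish. Hence $\cR=\cR^{(0)}$, a polynomial of degree at most $N$ that does not depend on $w$.

We may therefore compute $\cR$ modulo $u^{N+1}$ after substituting $w=\psi^*$. Then $R^*=0$ and $F\equiv GE$. It\^o's formula gives
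\[
 \cR\equiv E\bigl\{\cL G+u\nabla_XG+\psi\nabla_YG-\bigl[\varphi(a-bY)-\tfrac12\varphi^2Y+\psi^*\varphi Y+u\ell_X+\psi^*\ell_Y\bigr]G\bigr\}.
\]
In the square bracket the coefficient of $Y$ vanishes, by \eqref{Ric} for $\psi$ and $\psi^*$. What remains is $\Lambda_{\theta^*}-\Lambda_\theta$, which is $0$ modulo $u^{N+1}$ by hypothesis. Also $\psi\nabla_YG\equiv0$, since $\psi(0)=0$, and $\cL G+u\nabla_XG\equiv0$ by \eqref{G}. So $\cR=0$.

\emph{Step 3: choice of the controls.}
For $1\leq j\leq N$ put $z_j:=G_j/\eta$ and $\omega_j:=(1-z_j^2)^{-1}$, and choose
\[
 q_j(t):=\eta\,r_j\,z_j(n)\,\omega_j(n)^2,\qquad t\in[n,n+1).
\]
We run the system until the stopping time $\nu$, defined as the smallest of:
\begin{itemize}
\item the horizon $T$;
\item the first integer $n$ with $1-z_j(n)^2<1/K$ for some $j\geq1$;
\item the first time at which $Y\geq K$, or $|G_0-1|\geq1/2$, or $|z_j|\geq2$ for some $j\geq1$.
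\end{itemize}
All controls used satisfy $|q_j|\leq1$. We claim that
\begin{equation}\label{survive}
 \EE\sup_{t\leq\nu}|G_0(t)-1|^2\leq C\eta^2,\qquad\PP(\nu<T)\leq C\eta^2+o(1).
\end{equation}

Let $|\cdot|$ denote the largest modulus of a coefficient of degree at most $N$. We have $|\varphi|\leq C\delta$. On $[0,\nu]$, $|G|\leq2$ and
\[
 |\ell_X|+|\ell_Y|+|E-1|\leq C\delta(1+Y)=o(1).
\]
To estimate $D$, put $\varkappa:=\frac12+a^*-a\in[\frac12,\frac12+\delta]$ and $\Psi(y):=y^\varkappa\ee^{-(b^*-b)y}$. Then $\nabla_Y\Psi(Y)=(\ell_Y+\frac12)\Psi(Y)$. So $\widehat D:=D/\Psi(Y)$ has no martingale part, and
\[
 \frac{\dd\widehat D}{\dd t}\equiv-\lambda\widehat D+(\tfrac12\psi^*+u\ell_X)\widehat D+\frac{(\ell_Y+\varphi Y)GE}{\Psi(Y)}\pmod{u^N},
\]
where, on $[0,\nu]$ and for large $T$,
\[
 \lambda:=b^*+\frac{\cL\Psi(Y)}{\Psi(Y)}=\frac{\varkappa(2a+\varkappa-1)}{2Y}+b^*-\varkappa b+O(\delta(1+Y))\geq c\Bigl(1+\frac1Y\Bigr).
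\]
The last term of the differential equation is bounded by $C\delta(Y^{-1}+Y)$. The series $\frac12\psi^*+u\ell_X$ has bounded coefficients and no constant term, so the system is triangular. Solve it coefficient by coefficient, using $\int_0^t\exp\{-\int_v^t\lambda\}Y_v^{-1}\dd v\leq C$. After decreasing $c$ we get $|\widehat D|\leq C\delta\Upsilon$, where
\[
 \Upsilon_t:=1+Y_t+\int_0^t\ee^{-c(t-v)}Y_v\,\dd v.
\]
Since $a^*\geq a$, we have $\Psi(Y)\leq CZ$ on $[0,\nu]$. Therefore
\begin{equation}\label{Dbound}
 |D|\leq C\delta Z\Upsilon,\qquad|A-G|\leq C\delta\Upsilon^{3/2},\qquad\Upsilon\leq CK\qquad\text{on }[0,\nu].
\end{equation}
It follows that $U$, as well as
\[
 \nabla_YU=-\bigl(\varphi YGE+(\ell_Y+\tfrac12)\psi^*D\bigr)_N\quad\text{and}\quad\nabla_XU=\sum_{j<N}q_{j+1}E_{N-j},
\]
are bounded by $C\delta\Upsilon^2$. By \eqref{top}, $\dd\langle M\rangle\leq C\delta^2\Upsilon^4Y^{-1}\dd t$ on $[0,\nu]$.

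For the following estimate only, continue \eqref{G} from $\nu$ to $\lceil\nu\rceil$, with the same controls and with $M$ stopped at $\nu$. For $0\leq j\leq N$ and $n<\lceil\nu\rceil$, let $\eta r_{j+1}\zeta_{j,n}$ be the largest deviation on $[n,n+1]$ of the martingale part of $G_j$ from its value at $n$. We show by downward induction that
\begin{equation}\label{zeta}
 \EE\sum_{n<\lceil\nu\rceil}\zeta_{j,n}^p\leq C_pT.
\end{equation}
For $j=N$ we have $\eta r_{N+1}=\delta$, so \eqref{zeta} follows from the bound on $\langle M\rangle$, Lemma \ref{moments} and the Burkholder--Davis--Gundy inequality. If \eqref{zeta} holds for some $j\geq1$, then Lemma \ref{confine} applies to $z_j$, with $r=r_{j+1}$ and stopping time $\lceil\nu\rceil$. Moreover,
\[
 \zeta_{j-1,n}\leq\omega_j(n)^2\sup_{t\in[n,n+1]}\Bigl|\int_n^t\frac{\dd B}Z\Bigr|.
\]
So Lemmas \ref{confine} and \ref{moments}(iii) and the Cauchy--Schwarz inequality give \eqref{zeta} for $j-1$.

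The process $G_0$ has no drift and $r_1^2T=1$. Hence \eqref{zeta} and Doob's inequality give the first part of \eqref{survive}. In particular, $|G_0-1|$ reaches $1/2$ with probability at most $C\eta^2$. By Lemmas \ref{confine} and \ref{moments}(ii), stopping because $1-z_j(n)^2<1/K$ or $Y\geq K$ has probability at most $C_pTK^{-p}$. Stopping because $|z_j|\geq2$ requires $r_{j+1}\zeta_{j,n}\geq1/2$ for some $n<\lceil\nu\rceil$, which has probability at most $C_pTr_{j+1}^p$. Taking $p$ large proves \eqref{survive}.

\emph{Step 4: from polynomials to positive measures.}
Let $(Y^*,X^*)$ be an auxiliary process with parameter $\theta^*$, started from $(y,x)$ with $y>0$ and driven by $(W^*,B^*)$. Write $Z^*:=\sqrt{Y^*}$, and let $\EE^*$ be the corresponding expectation. Put
\[
 J_t:=\exp\Bigl\{-\int_0^t\Bigl(\frac{4a^*-1}{8Y_v^*}+\frac{b^*}2\Bigr)\dd v\Bigr\}\leq1,
\]
so that $\dd(JZ^*)=-b^*JZ^*\dd t+\frac12J\,\dd W^*$. On $[0,h]$ consider
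\[
 D^\circ(t):=\Bigl(1-\frac th\Bigr)J_tZ_t^*,\qquad
 A^\circ(t):=\frac1h\int_0^tJ\,\dd W^*+u\int_0^tD^\circ\Bigl(\frac{\dd B^*}{2Z^*}-\beta^*\dd v\Bigr).
\]
Apply Step 1 with both parameters equal to $\theta^*$, so that $\ell_X=\ell_Y=0$. The three expressions in \eqref{res} vanish for $(A^\circ,D^\circ)$. With $I:=A^\circ(h)=I_0+I_1u$, the martingale \eqref{mart} therefore gives
\begin{equation}\label{Bismut}
 \sqrt y\,\partial_yP_h^*f_{u,w}(y,x)=\EE^*\bigl[I\,f_{u,w}(Y_h^*,X_h^*)\bigr].
\end{equation}
For $y\leq K$ we have $\|I_0\|_p+\|I_1\|_p\leq C_p\sqrt K$.

Let $g(x):=(4s)^{-1}\cosh^{-2}(x/(2s))$ be the density of $sL$, where $L$ is standard logistic. Differentiation shows that $|g^{(j)}|\leq2s^{-j}g$ for $j\leq3$. For $t\leq\nu$, start the auxiliary process from $(Y_t,X_t)$, and put $\Pi:=A(t)+Z_t^{-1}D(t)I$. This is a polynomial of degree at most $N$. Define the $\cF_t$-measurable signed measure
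\begin{equation}\label{pi}
 \pi_t(\dd y,\dd x):=\EE^*\Bigl[\mathbf 1_{\{Y_h^*\in\dd y\}}\sum_{j=0}^N(-1)^j\,\Pi_j\,g^{(j)}(x-X_h^*)\Bigr]\dd x,
\end{equation}
where $\EE^*$ acts on the auxiliary process only.

By \eqref{Dbound}, under $\EE^*$ we have $\|\,|\Pi-G|/\eta\,\|_p\leq C_pr_kK^{3/2}\leq C_pT^{-1/32}$. On the event $\{|\Pi-G|\leq\eta\}$, the sum in \eqref{pi} differs from $G_0g$ by at most $(\eta+18\eta s^{-3})g\leq g/2$. So it lies between $0$ and $2g$. Off this event, its $L^1(\dd x)$-norm is at most $C|\Pi-G|/\eta$. Let $\widetilde\pi_t$ be \eqref{pi} with the expectation restricted to $\{|\Pi-G|\leq\eta\}$. For large $T$ and all $t\leq\nu$,
\begin{equation}\label{positive}
 0\leq\widetilde\pi_t\leq2\,P_h^*\bigl((Y_t,X_t),\cdot\bigr)*g,\qquad\|\pi_t-\widetilde\pi_t\|\leq T^{-3},
\end{equation}
where the convolution acts on the $x$-coordinate.

By \eqref{Bismut} and integration by parts,
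\[
 \pi_t(f_{u,w})=\EE(\ee^{usL})\,\bigl[(A(t)+D(t)\partial_y)P_h^*f_{u,w}\bigr](Y_t,X_t).
\]
In particular, $\pi_t$ has total mass $A_0(t)=G_0(t)$. The coefficients of $F$ are bounded on $[0,\nu]$, and the functions $f_{u,w}$ determine finite signed measures. So \eqref{mart}, with $v+h$ in place of $v$, shows that
\begin{equation}\label{mvm}
 \pi_{t\wedge\nu}P^*_{v-t\wedge\nu},\quad t\in[0,v],\quad\text{is a measure-valued martingale.}
\end{equation}

\emph{Step 5: a non-anticipating mechanism.}
Fix $t_0\in(0,1/2]$, and let $T$ be so large that $h\leq t_0$. Put $t_n:=t_0+nh$, and consider those $n\geq0$ with $t_{n+1}\leq T$. Let $\mathsf w_n$ be the path of $(W,B)$ on $[0,t_n]$, and let $\mathsf w_{-1}$ be trivial. Put
\[
 \rho_n:=\widetilde\pi_{t_n}\mathbf 1_{\{\nu>t_n\}},\qquad\bar\rho_n:=\EE(\rho_n\,|\,\mathsf w_{n-1}).
\]

Now let the true process have parameter $\theta^*$ and initial value $(y_0,x_0)$. Let $\Sigma_n$ be its state at time $t_{n+1}$. At that time the mechanism looks at $\Sigma_n$ and, using independent randomization, either fails for good or extends its previous output $\mathsf w_{n-1}$ to a path $\mathsf w_n$. We arrange that, on the event of no failure, $(\mathsf w_n,\Sigma_n)$ has distribution
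\begin{equation}\label{joint}
 \PP(\dd\mathsf w_n)\,\mu_n(\mathsf w_n,\dd\Sigma_n)\qquad\text{with }0\leq\mu_n\leq\rho_n.
\end{equation}
Here $\PP$ is the Wiener measure, to which $\EE$ also refers in the rest of this step.

Let $m_0$ be the law of $\Sigma_0$, and let $m_n:=\mu_{n-1}P_h^*$ for $n\geq1$. By the Markov property, if there has been no failure before step $n$, then $(\mathsf w_{n-1},\Sigma_n)$ has distribution $\PP(\dd\mathsf w_{n-1})m_n(\dd\Sigma_n)$. The mechanism continues with probability
\[
 \frac{\dd(m_n\wedge\bar\rho_n)}{\dd m_n}(\Sigma_n).
\]
It then draws $\mathsf w_n$ from its conditional law given $\Sigma=\Sigma_n$ under the finite measure $\PP(\dd\mathsf w_n\,|\,\mathsf w_{n-1})\rho_n(\mathsf w_n,\dd\Sigma)$, whose second marginal is $\bar\rho_n$. All spaces are Polish, so these kernels have measurable versions. This gives \eqref{joint} with
\[
 \mu_n=\frac{\dd(m_n\wedge\bar\rho_n)}{\dd\bar\rho_n}\,\rho_n,\qquad e_n:=\EE\|\rho_n-\mu_n\|=\EE\|(\bar\rho_n-m_n)^+\|.
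\]

Let $n\geq1$. On $\{\nu\leq t_{n-1}\}$ we have $\bar\rho_n=0$. On the complement,
\[
 \bar\rho_n\leq\EE\bigl(\widetilde\pi_{t_n\wedge\nu}P^*_{t_n-t_n\wedge\nu}\,\big|\,\cF_{t_{n-1}}\bigr),
\]
and by \eqref{positive} and \eqref{mvm} the right side is within $2T^{-3}$ of $\rho_{n-1}P_h^*$. Hence $e_n\leq e_{n-1}+2T^{-3}$.

Since $F(0)=1$, we have $\pi_0P^*_{t_0}=m_0*g$. The same argument gives $e_0\leq T^{-3}+\|m_0*g-m_0\|$. Given the path of the first coordinate $Y^*$ of the true process, the second coordinate of $\Sigma_0$ is Gaussian with variance at least $\int_0^{t_0}Y_t^*\dd t\geq t_0^2/\int_0^1(Y_t^*)^{-1}\dd t$. So $\|m_0*g-m_0\|\leq Cs/t_0$ by Lemma \ref{moments}(iii). There are at most $TK$ steps, and thus $e_n\leq Cs/t_0+o(1)$ for all $n$. With \eqref{survive}, we obtain for the last index $n$
\begin{equation}\label{mass}
 \EE\min(1,\|\mu_n\|)\geq1-e_n-\PP(\nu<T)-\EE\sup_{t\leq\nu}|G_0(t)-1|-T^{-3}\geq1-\frac{Cs}{t_0}-o(1).
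\end{equation}

\emph{Step 6: the errors.}
Under $\theta$, display the initial price on $[0,t_1)$, and the price at time $t_n$ on $[t_{n+1},t_{n+2})$. Under $\theta^*$, display the initial price on $[0,t_1)$. On $[t_{n+1},t_{n+2})$, display the price at time $t_n$ of the $\theta$-solution driven by the output $\mathsf w_n$. After a failure, and after the last of these intervals, display the true price.

In both cases the displayed price minus the true price is an error process, if the independent randomization is included in $\cG_0$. Without failure, the two records on $[0,T]$ are the same function of the last path $\mathsf w_n$. By \eqref{joint}, their overlap is at least the left side of \eqref{mass}.

It remains to bound the errors. Under $\theta$, and on $[0,t_1)$ under $\theta^*$, the error is minus a price increment over a time at most $2t_0$. Consider $t\in[t_{n+1},t_{n+2})$ under $\theta^*$. By \eqref{positive}, \eqref{joint} and translation invariance in $x$, the law of the error path on this interval, restricted to no failure, is at most twice the law of
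\[
 -(V_{t-t_n}+\sigma_0sL).
\]
Here $V$ is the price increment process of a $\theta^*$-solution started from $Y_{t_n}$, the variable $L$ is independent of it, and $t-t_n\leq2h$.

Use Lemma \ref{moments}(i),(ii), the bound $\ee^{|z|}-1\leq|z|\ee^{|z|}$ and the Cauchy--Schwarz inequality. They show that if $t_0$ and $s_0$ are small enough, then each of the above increments $V$ satisfies
\[
 \EE\bigl(\ee^{|V+\sigma_0sL|/\vare}-1\bigr)\leq1,\qquad0\leq s\leq s_0.
\]
So both error processes belong to $\cE(\vare)$ when $s\leq s_0$. Fix such a $t_0$, small enough that under either parameter the price moves by more than $\vare$ on $[0,2t_0]$ with probability at most $1/16$. Then fix $s\leq s_0$ so small that \eqref{mass} exceeds $3/4$ for large $T$. Since $\delta=s^3T^{-1/2^k}/40$, this proves (i).

For (ii), take $s:=\vare/(4\sigma_0\log T)$ instead. By Lemma \ref{moments} and a union bound over the intervals, each error process leaves $[-\vare,\vare]$ with probability at most
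\[
 \frac1{16}+2TK\bigl(C_ph^{p/2}+2\ee^{-\vare/(2\sigma_0s)}\bigr)=\frac1{16}+o(1)
\]
for large $p$. Truncate both errors to $[-\vare,\vare]$. They then belong to $\cB(\vare)$, and the overlap is at least $7/8-o(1)$. Now $\delta=cT^{-1/2^k}(\log T)^{-3}$, which proves (ii).
\proofend

\section{Minimax rates}\label{Rates}

Combining the two preceding sections gives the main result.

\begin{Thm}\label{Thm_main}
Let $\vare>0$, and let $\Theta\subset(0,\infty)^2\times\RR^2$ be a compact set whose interior contains a point with $a>\sigma_1^2/2$. Let either $f=\kappa_k$ with $k\in\{1,2,3,4\}$, or $f\in\{a,b,\alpha,\beta\}$ and $k=4$. Then there are $c,C>0$ such that, for all large $T$,
\[
 c\,T^{-1/2^k}\leq\operatorname{Risk}_T(f,\cE(\vare))\leq C\,T^{-1/2^k}
\]
and
\[
 c\,T^{-1/2^k}(\log T)^{-3}\leq\operatorname{Risk}_T(f,\cB(\vare))\leq C\,T^{-1/2^k}.
\]
\end{Thm}

\noindent{\bf Proof.}
The upper bounds follow from Theorem \ref{Thm_upper} and Corollary \ref{Cor_upper}. For the lower bounds we may replace $\Theta$ by a closed ball contained in $\Theta\cap\{a>\sigma_1^2/2\}$. If two laws of the record have overlap at least $1/2$, then every estimator satisfies
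\[
 \EE_\theta|\widehat f-f(\theta)|+\EE_{\theta^*}|\widehat f-f(\theta^*)|\geq\tfrac12|f(\theta)-f(\theta^*)|.
\]
By Theorem \ref{Thm_lower}, it is enough to find a smooth curve in the ball along which $\kappa_1,\ldots,\kappa_{k-1}$ are constant and $f$ has a non-zero derivative. For $f=\kappa_k$, such a curve exists by Proposition \ref{cumulants}.

For the coordinates of $\theta$, start from an interior point with $\gamma\neq0$, and keep $\kappa_1$, $\kappa_2$ and $\gamma$ fixed. Then $\kappa_3$ is fixed as well. By \eqref{kappas}, this curve is parametrized by $b$ through
\[
 a=\frac{\sigma_1^2\kappa_2b}{\gamma^2b^2+\sigma_0^2},\qquad
 \beta=\frac{\varrho\sigma_1\sigma_2b-\gamma b^2}{\sigma_1^2},\qquad
 \alpha=\kappa_1+\kappa_2\,\frac{\varrho\sigma_1\sigma_2b-\gamma b^2}{\gamma^2b^2+\sigma_0^2}.
\]
These rational functions of $b$ are not constant, so their derivatives vanish at only finitely many points.
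\proofend

\begin{Rem}
The upper bounds use only integer times, while the lower bounds allow the whole record. So Theorem \ref{Thm_main} also holds for the observations $\tX_0,\tX_1,\ldots,\tX_{\lfloor T\rfloor}$, and a continuous record does not improve the rates. The set $\Theta$ may be an arbitrarily small ball around any point with $a>\sigma_1^2/2$.
\end{Rem}

\begin{Rem}
The estimators of Section \ref{Upper} depend on $\Theta$ and $\vare$ and come from an existence theorem for tests. We do not provide a practical algorithm. We also leave open whether the logarithmic factor for $\cB(\vare)$ can be removed, and whether the lower bounds hold for parameter sets contained in $\{a\leq\sigma_1^2/2\}$.
\end{Rem}

\end{document}
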